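# Storage capacity of the AND machine and the size of the correction to replica symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the storage of Gaussian patterns by the tree AND machine with $K$ hidden units, spherical couplings and zero stability, in the limit of many inputs. Negative and positive outputs occur in the ratio $\rho\in(0,1]$. The replica symmetric capacity of this network has been conjectured to be exact. We prove that for every $K\ge2$ it is too large, by an amount between two absolute constant multiples of $\rho^2\,4^{-K}K^{-4}$. Replica symmetry thus gives the effect of the negative outputs exactly to first order in $\rho2^{-K}$ and fails at second order. The lower bound on the capacity comes from a polynomial-time learning rule. For $K=3$ and unbiased outputs the capacity is at least $1.27$ and strictly below the replica symmetric value $1.312\ldots$

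## I. Introduction

A multilayer network can produce one output from several internal representations, and this freedom makes its storage problem nonconvex. For the PARITY and COMMITTEE machines, replica symmetry breaking (RSB) lowers the predicted capacity far below its replica symmetric (RS) value [1]. The AND machine appeared to be an exception. Griniasty and Grossman computed its RS capacity and argued that it may be correct [2]. Malzahn and Engel solved the one-step RSB equations for three hidden units, found only the RS solution with capacity $1.31$, and conjectured that replica symmetry holds [3].

There are heuristic reasons for doubt. For two hidden units the cavity method of Gerl and Krey disagrees with RS already at first order in the fraction of negative outputs [4]. The bounds quoted in [4] also leave a window of first order. Franz, Hwang and Urbani observed for other machines that RS is unstable when the nearest legal vector of local fields need not be unique [5]. On the rigorous side, Gordon's inequality [6] makes the RS capacity an upper bound, as Stojnic showed for tree COMMITTEE machines [7]. Variational formulas have recently been proved for perceptrons with one coupling vector [8]. None of these results says how far the AND machine is from its RS capacity.

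In the present paper we determine this distance up to absolute constants, uniformly in the number of hidden units and in the ratio $\rho\le1$ of negative to positive outputs. Section II states the result and two general tools. The first builds on approximate message passing [9], which was applied to the negative perceptron in [10]. The second combines Stojnic's exponential use of Gordon's inequality [7] with Subag's idea of sampling many solutions around a common center [11]. Section III applies both to the AND machine. The proofs of the tools and some Gaussian estimates are in the Appendix.

## II. General results

Each of the $K$ hidden units has $n=N/K$ inputs and a coupling vector $J_k\in\mathbb R^n$ of length one. The inputs $\xi_k^\nu\in\mathbb R^n$ are independent standard Gaussian vectors, and the local fields are $h_k^\nu=J_k\cdot\xi_k^\nu$. A pattern with output $\sigma=+$ is stored if all its fields are positive. A pattern with $\sigma=-$ is stored if at least one is negative.

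There are $\lfloor an\rfloor$ positive and $\lfloor\rho an\rfloor$ negative patterns, so the load per coupling is $\alpha=(1+\rho)a/K$. We let $n\to\infty$ at fixed $K,\rho,a$. Let $\alpha_c^-$ be the supremum of the loads at which all patterns can be stored with probability tending to one. Let $\alpha_c^+$ be the infimum of the loads at which this probability tends to zero. Independent random outputs give the same two numbers, by monotonicity and the law of large numbers. The setting of [3] is $\rho=1$.

Write $x^\pm=\max(\pm x,0)$, and let $j(x)$ be the index of the smallest component of $x\in\mathbb R^K$. The closures of the legal sets of fields are $A_+=[0,\infty)^K$ and $A_-=\{x:x_{j(x)}\le0\}$. The squared distances to them are

$$V_+(x)=\sum_k(x_k^-)^2,\qquad V_-(x)=(x_{j(x)}^+)^2 .$$

The vector $f_\sigma=-\nabla V_\sigma/2$ is the least adjustment that makes the fields legal [3,12]. With $\varphi$ the standard Gaussian density and $H(x)=\int_x^\infty\varphi$, the RS capacity is

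$$\alpha^{\rm RS}=\frac{1+\rho}{K}\,a^{\rm RS},\qquad \frac1{a^{\rm RS}}=\frac12+\rho B_K,\qquad B_K=\int_0^\infty h^2H(h)^{K-1}\varphi(h)\,dh. \tag{1}$$

Laplace's method gives $B_K\sim\pi2^{-K}K^{-3}$ for large $K$.

**Theorem.** *There are absolute constants $c,C>0$ such that for all $K\ge2$ and $0<\rho\le1$,*

$$\alpha^{\rm RS}-C\,\frac{\rho^2}{4^KK^4}\;\le\;\alpha_c^-\;\le\;\alpha_c^+\;\le\;\alpha^{\rm RS}-c\,\frac{\rho^2}{4^KK^4}. \tag{2}$$

*For $K=3$ and $\rho=1$ one also has $\alpha_c^-\ge1.27$. At any fixed load below these lower bounds, a polynomial-time algorithm finds a solution with probability tending to one.*

From now on $c,C$ denote positive absolute constants that may change from line to line. We put

$$\epsilon=\rho2^{-K},\qquad s_*=\sqrt\epsilon/K .$$

Then (2) says that the correction to $a^{\rm RS}$ has order $\epsilon^2/K^3=Ks_*^4$.

The first tool turns a recursion for Gaussian variables into a learning rule. Consider functions $F^t_\pm=F^t_\pm(G^0,\dots,G^t)\in\mathbb R^K$ of Gaussian vectors $G^t\in\mathbb R^K$. We assume that they are equivariant under permutations of the hidden units, grow at most linearly, and are almost surely continuous at their argument. Set

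$$(F,F')=\mathbb E\,F_{+,k}F'_{+,k}+\rho\,\mathbb E\,F_{-,k}F'_{-,k},\qquad \|F\|^2=(F,F),$$

and assume $\|F^t\|>0$. The $G^t$ are centered and jointly Gaussian, and their $K$ coordinate sequences are independent copies of each other. The vector $G^0$ is standard and independent of the rest, and

$$\mathbb E\,G_k^{t+1}G_k^{t'+1}=\frac{(F^t,F^{t'})}{\|F^t\|\,\|F^{t'}\|}. \tag{3}$$

The distances defined by $d(t,t')^2=\mathbb E(G_k^t-G_k^{t'})^2$ therefore satisfy

$$d(t+1,t'+1)^2\le\frac{\|F^t-F^{t'}\|^2}{\|F^t\|\,\|F^{t'}\|}. \tag{4}$$

**Proposition 1.** *Let $a\le2$ and $\kappa>0$. Suppose that at some time $t$, for all $\lambda\ge1$,*

$$\min_k(G^t+\lambda F_+^t)_k\ge\kappa,\qquad \min_k(G^t+\lambda F_-^t)_k\le-\kappa .$$

*Suppose also that $a\|F^t\|^2\le1$ and $d(t+1,t)\le c\kappa/\sqrt K$. Then a polynomial-time algorithm stores all patterns with probability tending to one.*

The second tool is a necessary condition for storage, valid for arbitrary legal sets. Suppose there are finitely many types of pattern. Type $\mu$ has $a_\mu n+O(1)$ members, whose fields must lie in a nonempty closed set $A_\mu\subset\mathbb R^K$. Declare each type *shared* or *private*. Form copies of the problem that have the same shared patterns and independent private ones.

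For $s\in[0,1]^K$ put $q_k=1-s_k^2$. Call $s$ *admissible* if, for every $M$ and every $\eta>0$, the probability of the following event does not tend to zero: the copies $1,\dots,M$ have solutions $J^1,\dots,J^M$ with $|J_k^i\cdot J_k^{i'}-q_k|<\eta$ for all $k$ and all $i\ne i'$.

Let $X_k\sim\mathcal N(0,q_k)$ and $z_k\sim\mathcal N(0,1)$ be independent, and put $Z_k=s_kz_k$. Define $\mathsf E_y[\,\cdot\,]=-y^{-1}\ln\mathbb E_Z\,e^{-y[\,\cdot\,]}$, with $\mathsf E_0=\mathbb E_Z$. For weights $\omega_k>0$ let

$$\mathcal C_\mu(x,b)=\mathsf E_y\Big[\inf_{u:\;x+Z+u\in A_\mu}\Big\{\sum_k\omega_ku_k^2+2b\cdot(Z+u)\Big\}\Big].$$

**Proposition 2.** *If the storage probability does not tend to zero, some $s$ is admissible. If $s$ is admissible, $y\ge0$, and $2y\omega_ks_k^2<1$ for all $k$, then*

$$\sum_{\rm shared}a_\mu\,\mathbb E\inf_v\sup_b\big[|v|^2+\mathcal C_\mu(X+v,b)\big]+\sum_{\rm private}a_\mu\,\mathbb E\,\mathcal C_\mu(X,0)\le\sum_k\Big[q_k+\frac{\ln(1+2y\omega_ks_k^2)}{2y}\Big]. \tag{5}$$

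*At $y=0$ the last fraction means $\omega_ks_k^2$.*

Inequality (5) resembles the one-step RSB expression for the capacity in [3]. The overlaps $q_k$, however, cannot be chosen, and they may differ between hidden units.

## III. The AND machine

### A. Learning close to the replica symmetric capacity

Our learning rule first iterates the least adjustment. It then freezes the hidden unit responsible for each negative pattern and continues until the fields converge. The adjustment is softened over a width $\delta\le1$ and given a margin $\kappa$:

$$\psi(x)=\tfrac12\big(\max(|x|,\delta)-x\big)\ge x^-,$$

$$F_{+,k}(x)=\kappa+\psi(x_k),\qquad F_{-,k}(x,x')=-(\kappa+x_k^+)\,\mathbf 1\{j(x')=k\}. \tag{6}$$

With $x=G^t$ these functions satisfy the margin conditions of Proposition 1. For a standard Gaussian $g$,

$$\frac12\le\mathbb E\psi(g)^2\le\frac12+\frac{\delta^3}{3\sqrt{2\pi}},\qquad \mathbb E\psi'(g)^2=\frac12-\frac14\Pr(|g|\le\delta). \tag{7}$$

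**Lemma 1.** *Let $(G_k,G_k')$, $k\le K$, be independent pairs of jointly Gaussian standard variables with correlation $r=1-d^2/2$. Let $j=j(G)$. Then*

$$2\,\mathbb E(G_k^--G_k'^-)^2=d^2-\tfrac2\pi\big(\sqrt{1-r^2}-r\arccos r\big), \tag{8}$$

*where the subtracted term lies between $cd^3$ and $Cd^3$. Moreover*

$$\mathbb E\big(\psi(G_k)-\psi(G'_k)\big)^2\le\min\big\{\mathbb E(G_k^--G_k'^-)^2,\;d^2\,\mathbb E\psi'(g)^2\big\}, \tag{9}$$

$$\mathbb E|f_-(G)-f_-(G')|^2\le C2^{-K}d/K. \tag{10}$$

*If $d\le1/K$, then*

$$\Pr(G_j'>0)\le C2^{-K},\quad \mathbb E(G_j'^+-G_j^+)^2\le C2^{-K}d^2,\quad \mathbb E(G_j'^+)^2\le KB_K+C2^{-K}d^2. \tag{11}$$

To prove the first inequality of (2) we may assume that $\epsilon$ is smaller than any given absolute constant. Otherwise $K$ is bounded, and the inequality is trivial for large $C$. Take $\kappa=\epsilon^2/K^3\le s_*^3$, and use (6) with $x=G^t$ and $x'=G^{\min(t,T)}$. The width $\delta$ and the freezing time $T$ are chosen below. By (7), the denominator in (4) is at least $1/2$.

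*Before freezing.* For $t,t'\le T$, Eqs. (4) and (8)–(10) give

$$d(t+1,t'+1)^2\le d^2-c_1d^3+C_1s_*^2(d+s_*),\qquad d=d(t,t').$$

We may take $c_1\le1/3$, so that the right side increases on $[0,2]$. For a suitable $C_2$ it is at most $d^2-s_*^3$ whenever $d\ge C_2s_*$. Iterating from $d\le2$, we find a time $T_0$, independent of $T$, such that

$$d(t,t')\le C_2s_*\qquad\text{for }T_0\le t,t'\le T. \tag{12}$$

*After freezing.* Let $T=T_0+L$. We claim that, for an absolute constant $C_3\ge C_2$ and every $L$,

$$d(t,t')\le C_3s_*\qquad\text{whenever }t'\le T\le t\le t'+L. \tag{13}$$

For $t=T$ this is (12). Assume it at time $t$, and consider an allowed pair $(t+1,t'+1)$. Then $t'\ge T_0$, and both $d(t,t')$ and $d(t,T)$ are at most $C_3s_*$, which is below $1/K$ for small $\epsilon$. Compare $F_-^t$ with $F_-^T$ by (11), and $F_-^T$ with $F_-^{t'}$ by (10) and (12). Since $\epsilon/K\le s_*$,

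$$\frac\rho K\,\mathbb E|F_-^t-F_-^{t'}|^2\le C(C_3^2+C_2)s_*^3 .$$

Hence

$$d(t+1,t'+1)^2\le(C_3s_*)^2-\big[c_1C_3^3-C(C_3^2+C_2)\big]s_*^3 .$$

For large $C_3$ the bracket is positive, which proves (13).

*Convergence.* Let $T\le t<T+L$. The difference $F_{-,k}^{t+1}-F_{-,k}^t$ is at most $|G_k^{t+1}-G_k^t|$ in absolute value. By (11) and (13), it vanishes outside an event of probability at most $C2^{-K}/K$. On an event of probability $p$, the integral of $g^2$ is at most $Cp\ln(e/p)$. Together with (7) and (9) this gives

$$d(t+2,t+1)^2\le(1-c\delta+C\epsilon)\,d(t+1,t)^2 .$$

Choose $\delta=C_4\epsilon$, with $C_4$ so large that the factor is at most $1-\epsilon$. For large $L$, the distance condition of Proposition 1 then holds at $t=T+L$. At that time (7), (11) and (13) give

$$\|F^t\|^2\le\frac12+\rho B_K+C\Big(\delta^3+\kappa+\frac{\epsilon s_*^2}{K}\Big)\le\frac1{a^{\rm RS}}+C\frac{\epsilon^2}{K^3},$$

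where we used $\epsilon K^3\le C$. Proposition 1 yields the first inequality of (2).

### B. Three hidden units

For $K=3$ and $\rho=1$ a simpler rule can be evaluated in closed form. Put $F_-^t=0$ for $t<T$, and otherwise keep the rule above, now with $\delta=0.24$. By (4), (7) and (9), $d(T,T-1)\to0$ as $T\to\infty$.

For $G,G'$ as in Lemma 1, define

$$\Psi(r)=\mathbb E\,F_{+,1}(G)F_{+,1}(G'),\quad B(r)=\mathbb E\,F_{-,1}(G',G)^2,\quad p(r)=\Pr\big(G_1'>0,\;j(G)=1\big).$$

As $T\to\infty$, the correlations $\mathbb E\,G_k^{T+i}G_k^T$ and the distances $d(T+i+1,T+i)$ have limits $r_i$ and $d_i$, by induction on $i$. Equation (3) gives $r_0=1$ and

$$r_{i+1}=\mathcal R(r_i),\qquad \mathcal R(r)=\frac{\Psi(r)}{\sqrt{\Psi(1)\,[\Psi(1)+B(r)]}} .$$

On $[0,1]$ the function $\Psi$ increases, by its Hermite expansion. The function $B$ decreases, by Slepian's inequality for $(G_1',G_2-G_1,G_3-G_1)$. So $r_i$ decreases to a limit $r_\infty$.

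Conditionally on $G^T$, successive iterates then have asymptotically equal means and variances. Applying the Poincaré inequality (A3) conditionally, we get, as $i\to\infty$,

$$d_{i+1}^2\le\frac{\mathbb E\psi'(g)^2+p(r_\infty)}{\Psi(1)+B(r_\infty)}\,d_i^2+o(1). \tag{14}$$

We evaluate these quantities at $\kappa=0$. The strict conclusions below persist for small $\kappa>0$. The trivariate orthant formula and Gaussian integration by parts give

$$p(r)=\frac16-\frac1{2\pi}\arcsin\frac r{\sqrt2},\qquad p(r)-B(r)=\frac r{4\pi}\Big(\sqrt{2-r^2}-\frac r{\sqrt3}\Big)\le\frac1{4\sqrt3\,\pi}<0.046 .$$

By (7), $\mathbb E\psi'^2<0.453$ and $0.5\le\Psi(1)<0.5019$. The factor in (14) is therefore less than one, and $d_i\to0$.

Next, $B(0.84)<0.0219$, and (8) and (9) give $\Psi(1)-\Psi(0.84)<0.0704$. Hence

$$\mathcal R(0.84)>\frac{0.8592}{\sqrt{1.0438}}>0.84,$$

so $r_\infty\ge0.84$. The limiting value of $\|F^t\|^2$ is thus below $0.5238<1/1.905$. Proposition 1, with $i$ and then $T$ large, applies at $a=1.905$. This is $\alpha=1.27$.

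### C. Breakdown of replica symmetry

We now prove the last inequality of (2). We combine two instances of (5) in such a way that the terms responsible for the RS result cancel. What is left is a sum of squares.

In the notation of Proposition 2 let $G=X+Z$. For either output, suppressing the index $\sigma$, put

$$\bar f=\mathbb E_Zf(G),\qquad\tilde f=f(G)-\bar f,\qquad R=V(G)-\mathbb E_ZV(G)+2\bar f\cdot Z .$$

Thus $R$ is the part of $V(G)$ of Hermite degree at least two in $z$. For $y>0$ and $0\le\tau_k\le1/2$, set $p_k=\tau_k\tilde f_k$ and

$$\Lambda=\ln\mathbb E_Ze^{-yR}-\frac{y^2}2\,\mathbb E_ZR^2,\qquad \mathcal L=V(G)+2f(G)\cdot p+|p|^2-V(G-p),$$

$$V^{(k)}=\mathbb E_{z_k}\big[V(G)(z_k^3-3z_k)\big],\qquad \ell(u)=u-u^2-\tfrac12\ln(1+2u).$$

Note that $|\ell(u)|\le Cu^3$ for $u\ge0$.

**Lemma 2.** *For $\sigma=+$,*

$$cs_k^3\le\tfrac12s_k^2-\mathbb E\tilde f_k^2\le Cs_k^3,\qquad\mathbb E\big[\bar f_k^2\,\mathbf 1\{G_k>-\bar f_k/2\}\big]\le Cs_k^3. \tag{15}$$

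*If all $ys_k^2$ are below a small absolute constant $u_0<1/2$, then also*

$$\mathbb E\mathcal L\le C\sum_k\tau_k^2s_k^3,\qquad\mathbb E\Lambda\le\sum_k\big[\tfrac12\ell(ys_k^2)+Cy^3s_k^7\big],\qquad\mathbb E(V^{(k)})^2\ge cs_k^5. \tag{16}$$

*For $\sigma=-$, if all $s_k^2\le C_0K^{-3}$, then with constants depending only on $C_0$,*

$$\mathbb E\mathcal L\le\frac{C}{2^KK^3}\sum_k\tau_k^2,\qquad\mathbb E\Lambda\le\frac{Cy^3}{2^KK^3}\sum_ks_k^4,\qquad\mathbb E(V^{(k)})^2\ge\frac{c\,s_k^3}{2^KK^2}\,\mathbf 1\{s_k\le\tfrac12\}. \tag{17}$$

Put $\gamma=\epsilon/K^3=s_*^2/K$. Let $a=(1-\Delta)a^{\rm RS}$ with $0\le\Delta\le\gamma$, and suppose that the storage probability does not tend to zero. It suffices to show that $\Delta\ge cKs_*^4$.

Make $\lfloor\theta n\rfloor$ of the positive patterns private, where $\theta=\vartheta s_*^3$ and $\vartheta\le1$ is a small absolute constant fixed at the end. All other patterns are shared, and we write $\langle\cdot\rangle=(a-\theta)\mathbb E_{\sigma=+}+\rho a\,\mathbb E_{\sigma=-}$. By (1),

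$$\langle V\rangle+\tfrac12\theta K=K(1-\Delta),\qquad \max(1,\,2-C\gamma)\le a-\theta\le2. \tag{18}$$

Fix an admissible $s$.

*The solutions are close to each other.* The number $s_k$ is admissible for unit $k$ alone, storing the positive patterns only. Apply (5) to this problem with $y=0$ and $\omega=1-\tau$, where $0<\tau\le1/2$. Choose $b=\omega v+\tau\bar f_k$. With $U=u+v$,

$$v^2+\omega u^2+2bu\ge\omega U^2+2\tau\bar f_kU-\tau\bar f_k^2 .$$

The constraint is $U\ge-G_k$. If $G_k\le0$, the right side is smallest at $U=f_k$. Otherwise its minimum lies below its value at $U=f_k=0$ by at most $2\tau^2\bar f_k^2$. By (15), for a small absolute $\tau$, a shared pattern therefore contributes at least

$$\tfrac12-\tau\,\mathbb E\tilde f_k^2-C\tau^2s_k^3\ge\tfrac12(1-\tau s_k^2)+cs_k^3 .$$

The private contribution is nonnegative, and the right side of (5) is $1-\tau s_k^2$. With (18) we conclude that

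$$s_k^3\le C\gamma. \tag{19}$$

In particular $s_k^2\le C\epsilon^{2/3}K^{-2}\le C_0K^{-3}$, so (17) is available.

*First inequality.* Apply (5) to the whole machine with $y=0$, $\omega_k=1+\tau_k$ and $b=v$. Use $\tau_ku_k^2\ge2p_ku_k-\tau_k\tilde f_k^2$ and $\mathbb E_Zp=0$, and minimize over $U=u+v$. A shared pattern contributes at least

$$\mathbb E\Big[V(G-p)-|p|^2-\sum_k\tau_k\tilde f_k^2\Big]=\mathbb E\Big[V(G)+\sum_k\tau_k\tilde f_k^2-\mathcal L\Big].$$

A private pattern contributes $\sum_k\omega_k/2$. By (16)–(19),

$$\sum_k\tau_k\Big[\langle\tilde f_k^2\rangle+\frac\theta2-s_k^2\Big]\le K\Delta+C\gamma\sum_k\tau_k^2. \tag{20}$$

*Second inequality.* Now take $\omega_k=1$ and $y>0$ with all $ys_k^2\le u_0$. Put $e=v-b$. The infimum in $\mathcal C(X+v,b)$ equals $V(G+e)-|b|^2+2b\cdot Z$. Shifting the Gaussian variable $Z$ by $e$ gives

$$|v|^2+\mathcal C(X+v,b)=\mathsf E_y\big[V(G)-\beta\cdot Z\big]+\sum_ke_k^2\Big(1+\frac1{2ys_k^2}\Big),\qquad\beta_k=\frac{e_k}{ys_k^2}-2b_k .$$

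If $s_k=0$, we take $e_k=0$ and omit that coordinate. For every $v$ we can choose $b$ so that $\beta=-2\bar f$. A shared pattern thus contributes at least $\mathbb E[V-yR^2/2-\Lambda/y]$.

For private patterns we use Talagrand's transport inequality [13] in the form

$$\ln\mathbb Ee^{W(z)}\le\mathbb E\sup_x\big[W(z+x)-|x|^2/2\big].$$

It shows that each contributes at least $\frac12\sum_k(1+2ys_k^2)^{-1}\ge\sum_k(\frac12-ys_k^2)$.

The right side of (5) equals $K-y\sum_ks_k^4-\sum_k\ell(ys_k^2)/y$. By (16)–(19),

$$\langle\Lambda\rangle-\sum_k\ell(ys_k^2)\le Cy^3\sum_k(\gamma s_k^6+s_k^7+\gamma s_k^4)\le C\gamma y^3\sum_ks_k^4 .$$

Therefore

$$y\Big[\sum_ks_k^4-\frac12\langle R^2\rangle-\theta\sum_ks_k^2\Big]\le K\Delta+C\gamma y^2\sum_ks_k^4. \tag{21}$$

*The sum of the two.* Choose

$$y=\eta K/s_*,\qquad\tau_k=y(s_k^2+\vartheta s_*^2),$$

with $\eta$ a small absolute constant. By (19), $ys_k^2\le\tau_k\le C\eta\epsilon^{1/6}$, so these choices are allowed. In the sum of (20) and (21) the terms $ys_k^4$ cancel, and the left side becomes $y$ times

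$$\mathcal D-\frac\theta2\sum_ks_k^2+\vartheta s_*^2\sum_k\Big[\langle\tilde f_k^2\rangle+\frac\theta2-s_k^2\Big],\qquad\mathcal D=\sum_ks_k^2\langle\tilde f_k^2\rangle-\frac12\langle R^2\rangle .$$

Expand $V(X+Z)$ in orthonormal Hermite polynomials of $z$, with coefficients $V_{\mathbf m}(X)$. Since $\partial R/\partial z_k=-2s_k\tilde f_k$,

$$\mathcal D=\frac14\sum_{|\mathbf m|\ge3}(|\mathbf m|-2)\langle V_{\mathbf m}^2\rangle\ge\frac1{24}\sum_k\langle(V^{(k)})^2\rangle\ge c\sum_k(s_k^5+s_*^2s_k^3).$$

The first inequality holds because $|\mathbf m|-2\ge\#\{k:m_k=3\}$. The second follows from (16) and (17), since $s_k^5\ge s_*^2s_k^3$ when $s_k>1/2$.

By (15) and (18), $\langle\tilde f_k^2\rangle-s_k^2\ge-C(s_*s_k^2+s_k^3)$. Write $s_k=s_*x_k$ and note that $\gamma y=\eta s_*$. We arrive at

$$2K\Delta\ge ys_*^5\sum_k\Big[c(x_k^3+x_k^5)+\frac{\vartheta^2}2-C\vartheta(x_k^2+x_k^3)-C\eta(1+x_k^4)\Big],$$

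with $c,C$ independent of $\vartheta$ and $\eta$. Now $C\vartheta x^2\le cx^3/4+C'\vartheta^3$ and $x^4\le x^3+x^5$. Taking first $\vartheta$ and then $\eta$ small makes every bracket at least $\vartheta^2/4$, whatever the $x_k$ are. Thus

$$\Delta\ge\tfrac18\eta\vartheta^2Ks_*^4,$$

and the Theorem is proved.

## IV. Summary

For Gaussian inputs, zero stability and $0<\rho\le1$, the RS capacity of the tree AND machine is too large by an amount of exact order $\rho^24^{-K}K^{-4}$. The capacity conjectured in [2,3] is therefore never exact, but its error is only quadratic in $\rho2^{-K}$. For unbiased outputs and large $K$ this gives

$$\alpha_c^\pm=\frac4K\Big[1-\frac{2\pi+o(1)}{2^KK^3}\Big].$$

For $K=2$ it shows that the correct first-order term in $\rho$ is the RS one of [2], and not the cavity estimate of [4]. For $K=3$, no number of RSB steps can lower the value reported in [3] by as much as $3.3\%$.

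Both bounds are governed by the scale $s_*$. At this distance the contraction (8) produced by the positive patterns balances the effect (10) of negative patterns switching between hidden units. Our constants are not optimized. We have not shown that $\alpha_c^-=\alpha_c^+$, and we make no claim about the overlap distribution of typical solutions.

## Appendix: Proofs of the auxiliary results

### 1. Proposition 1

We use state evolution (Javanmard and Montanari [9], Theorem 1 and Sec. 3.5, with the iterates stacked and each $J_k$ padded by zeros). Let the $\Phi_\pm^t$ be Lipschitz, and let the $g^{0,\nu}$ be independent standard Gaussian vectors. Write $\Phi^{t,\nu}=\Phi^t_{\sigma^\nu}(g^{0,\nu},\dots,g^{t,\nu})$ and iterate

$$J_k^{t+1}=\frac1n\sum_\nu\Big[\Phi_k^{t,\nu}\xi_k^\nu-\sum_{t'=1}^t\frac{\partial\Phi_k^{t,\nu}}{\partial g_k^{t',\nu}}J_k^{t'}\Big],\qquad g_k^{t+1,\nu}=\xi_k^\nu\cdot J_k^{t+1}-\Phi_k^{t,\nu}.$$

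Then, within each output class, the empirical law of $(g^{0,\nu},\dots,g^{t+1,\nu})$ converges with its second moments to a Gaussian law. This law has the form described above Eq. (3), with covariances $a(\Phi^t,\Phi^{t'})$. Any degeneracy can be removed by adding a little independent noise to the $\Phi^t$.

Take for $\Phi^t$ truncated and mollified versions of $F^t/(\sqrt a\|F^t\|)$. As the approximation is refined, the covariances converge to (3). This follows by induction on $t$ from almost sure continuity and linear growth. The fields $h_k^\nu=\xi_k^\nu\cdot J_k^{t+1}$ therefore have, to any desired accuracy, the law of $G^{t+1}+\lambda F_\sigma^t$, where $\lambda=1/(\sqrt a\|F^t\|)\ge1$.

Assign each positive pattern to every unit, and each negative pattern to the unit with the smallest field. For unit $k$ and its assigned patterns, let $v_\nu=(\kappa-\sigma^\nu h_k^\nu)^+$. There are at most $4n$ patterns, so the hypotheses give $\|v\|_2\le3c\kappa\sqrt n$ with probability tending to one.

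Suppose unit $k$ cannot store its assigned patterns. By Gordan's theorem there is a nonzero $w\ge0$ with $\sum_\nu w_\nu\sigma^\nu\xi_k^\nu=0$. Multiplying by $J_k^{t+1}$ gives $\kappa\|w\|_1\le\|w\|_2\|v\|_2$. Kashin's theorem [14] states that, with probability tending to one, every $w$ in the kernel of an $n\times4n$ Gaussian matrix has $\|w\|_1\ge c'\sqrt n\,\|w\|_2$, with $c'$ absolute. For $c<c'/3$ this is a contradiction. So $K$ linear programs find the couplings. ∎

### 2. Proposition 2

*Existence.* Suppose no $s$ is admissible. Then each $q\in[0,1]^K$ has an open box around it and a number $M$ for which the event in the definition has vanishing probability. Finitely many of these boxes cover $[-\zeta,1]^K$ for some $\zeta>0$.

Given solutions of $M_*$ copies, color each pair by a box containing its overlaps, or else by a unit whose overlap is below $-\zeta$. A monochromatic set of the second kind has at most $1+1/\zeta$ elements. By Ramsey's theorem, for large $M_*$, the probability that all $M_*$ copies are storable tends to zero. By Jensen's inequality it is at least the $M_*$-th power of the storage probability, which must then tend to zero too.

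*A comparison inequality.* Let $\xi$ be a $P\times n$ Gaussian matrix, and let $g$, $z\in\mathbb R^P$ and $z'\in\mathbb R^n$ be standard Gaussian, all independent. For compact $S$, Gordon's min–max theorem [6] states that $\min_{|e|=1}\operatorname{dist}(\xi e,S)+g$ stochastically dominates $\operatorname{dist}(z,S)-|z'|$. For every closed $S$ it follows that

$$H(t)\,\Pr(\xi e\in S\text{ for some }|e|=1)\le\Pr\big(\operatorname{dist}(z,S)\le|z'|-t\big).$$

Let $W$ be Lipschitz, $W^\omega(x)=\inf_u[W(x+u)+\omega|u|^2]$, and $\lambda=1+2y\omega s^2<2$ with $y>0$. Apply the last inequality to the sublevel sets of $W(s\,\cdot)$ and integrate over the level:

$$\mathbb E\,e^{-y\min_{|w|=s}W(\xi w)}\le\frac{\mathbb E\,e^{(\lambda-1)(|z'|-t)^2/2}}{H(t)}\;\mathbb E\,e^{-yW^\omega(sz)} .$$

Take $t=(\lambda-1)\sqrt{n/\lambda}$. The logarithm of the radial integrand in the numerator is concave, with its maximum at $|z'|\sim\sqrt{\lambda n}$. Laplace's method shows that the fraction is $\lambda^{n/2}e^{o(n)}$.

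Apply this to the $K$ units in turn, writing $\xi^\nu w=(\xi_k^\nu\cdot w_k)_k$. Uniformly in the Lipschitz functions $W_\nu$ on $\mathbb R^K$,

$$-\frac1y\ln\mathbb E\exp\Big[-y\min_{|w_k|=s_k}\sum_\nu W_\nu(\xi^\nu w)\Big]\ge\sum_\nu\mathsf E_y\Big[\inf_u\Big\{W_\nu(Z+u)+\sum_k\omega_ku_k^2\Big\}\Big]-n\sum_k\frac{\ln\lambda_k}{2y}-o(n). \tag{A1}$$

*Frames around a center.* Let $y>0$. Define $\mathcal C^L$ as $\mathcal C$, with the constraint replaced by the penalty $L\operatorname{dist}(x+Z+u,A)$. The function $\hat{\mathcal C}^L(x)=\max_{|b|\le L}\mathcal C^L(x,b)$ is nonnegative and Lipschitz.

Fix a center $m$ with $|m_k|^2=q_k$. For a shared pattern let $b^\nu$ be a maximizer at $x^\nu=\xi^\nu m$, and for a private one let $b^\nu=0$. A *frame* is a family $(w_k^i)$ such that $|w_k^i|=s_k$ and $m_k,w_k^1,\dots,w_k^M$ are orthogonal for each $k$. With $\xi^{i\nu}$ the inputs of copy $i$, set

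$$Y(m)=\min_{\rm frames}\frac1M\sum_{i,\nu}\Big[L\operatorname{dist}\big(\xi^{i\nu}(m+w^i),A_\nu\big)+2b^\nu\cdot\xi^{i\nu}w^i\Big].$$

Condition on the shared $x^\nu$. Drop the mutual orthogonality of the $w^i$, and apply Jensen's inequality and (A1) in the spaces $m_k^\perp$. This gives

$$\mathbb E[Y(m)\,|\,x]\ge\sum_{\nu\ \rm shared}\hat{\mathcal C}_\nu^L(x^\nu)+n\sum_{\rm private}a_\mu\,\mathbb E\,\mathcal C_\mu^L(X,0)-n\sum_k\frac{\ln\lambda_k}{2y}-o(n). \tag{A2}$$

Let $P$ be the number of patterns in one copy. By the Cauchy–Schwarz and Bessel inequalities, $Y(m)$ is $3L\sqrt{P/M}$-Lipschitz in the remaining Gaussian variables. This gain of $\sqrt M$ is Subag's observation [11].

Given $\zeta\in(0,1)$, restrict the directions of the $m_k$ to $\zeta$-nets, which leaves at most $(3/\zeta)^N$ centers. For large $M\ge\zeta^{-2}$, Gaussian concentration gives $Y(m)\ge\mathbb E[Y(m)|x]-\zeta n$ at all of them, with probability tending to one.

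To bound the first sum in (A2) uniformly in $m$, use (A1) again, with radii $\sqrt{q_k}$, unit weights and a small parameter in place of $y$. By Markov's inequality, with probability tending to one that sum is at least

$$n\sum_{\rm shared}a_\mu\,\mathbb E\inf_v\big[|v|^2+\hat{\mathcal C}_\mu^L(X+v)\big]-n\sum_kq_k-\zeta n .$$

*Solutions give a frame.* Since $s$ is admissible, with probability not tending to zero there are $M'\gg M$ solutions whose overlaps are within $\eta$ of $q$. Let $\bar J$ be their mean. The Gram matrix of $\bar J_k,J_k^1-\bar J_k,\dots,J_k^M-\bar J_k$ differs entrywise from $\operatorname{diag}(q_k,s_k^2,\dots,s_k^2)$ by $O(\eta+1/M')$.

Take $\eta$ small and $M'$ large. Continuity of the matrix square root, followed by a small rotation, yields a center in the net and a frame with $|J_k^i-m_k-w_k^i|\le2\zeta$. The input matrices have norm $O(\sqrt n)$ with probability tending to one, and $|M^{-1}\sum_iw_k^i|\le\zeta$. Hence $Y(m)\le C'\zeta n$, with $C'$ independent of $\zeta$.

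Comparing the bounds on $Y(m)$ and letting $\zeta\to0$ proves (5) for the truncated functions. Finally let $L\uparrow\infty$, and also $y\downarrow0$ for the case $y=0$. All functions involved increase. For an increasing sequence of continuous coercive functions, the infima converge to the infimum of the limit. Monotone convergence then gives (5). ∎

### 3. Lemma 1

For jointly Gaussian standard variables $g,g'$ and Lipschitz $W$, the Hermite expansion gives

$$\mathbb E\big(W(g)-W(g')\big)^2\le\mathbb E(g-g')^2\;\mathbb EW'(g)^2. \tag{A3}$$

Since $H(h)\le\frac12e^{-ch}$ for $h\ge0$, we also have

$$\int_0^\infty h^iH(h)^{K-2}\varphi(h)\,dh\le C2^{-K}K^{-i-1},\qquad0\le i\le3. \tag{A4}$$

By the symmetry $(G,G')\to(-G,-G')$, the left side of (8) is $d^2-4\,\mathbb E\,G_k^+G_k'^-$. Polar coordinates give the stated value. The functions $\psi(x)$ and $x^-$ have the same odd part, and the even part of $\psi$ has smaller increments. With (A3) this proves (9).

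Let $d\le1/K$ and write $G'=rG+\sqrt{1-r^2}\,z$. Here $r\ge7/8$ and $\sqrt{1-r^2}\le d$. Both $G_j^+$ and $G_j'^+$ vanish outside the event $\Omega=\{G_j>-2d|z_j|\}$. Since $\Pr(G_j>-x)\le2^{-K}e^{Kx}$ for $x\ge0$,

$$\mathbb E\big[(1+z_j^2)\mathbf 1_\Omega\big]\le C2^{-K}.$$

This gives the first bound of (11). The second follows from $|G_j'^+-G_j^+|\le d^2G_j^++d|z_j|\mathbf 1_\Omega$. The third follows from

$$((x+e)^+)^2\le(x^+)^2+2x^+e+e^2\,\mathbf 1\{x>-|e|\}.$$

For $d\ge1/K$, Eq. (10) follows from $\mathbb E|f_-|^2=KB_K$. For $d\le1/K$, use $\mathbb E[G_j'^+|G]\ge rG_j^+$ to obtain

$$\mathbb E|f_-(G)-f_-(G')|^2\le d^2KB_K+2\,\mathbb E\big[G_j^+G_j'^+\mathbf 1\{j(G')\ne j\}\big].$$

Sum over the values of $j$ and $l=j(G')$, and fix $G_j=h>0$. The gap $G_l-h$ lies in $[0,2d|z_j-z_l|]$, the other $K-2$ fields exceed $h$, and $G_j'^+\le h+d|z_j|$. By (A4), each pair contributes at most $Cd\,2^{-K}K^{-3}$. ∎

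### 4. Lemma 2

*Positive output.* All quantities split over the coordinates. We treat one coordinate, with $s>0$, and write $X=sx$. For each fixed $c>0$, the expectation $\mathbb Ee^{-cx^2}=s/\sqrt{s^2+2cq}$ is of order $s$.

The first part of (15) is (8) with $d^2=2s^2$. For the second part, if $x>0$ then $\bar f\le Cse^{-cx^2}$. If $x\le0$ then $\bar f\le s(|x|+1)$, and the event forces $z>(|x|-1)/2$. In both cases the conditional expectation is at most $Cs^2e^{-cx^2}$.

By convexity $\mathcal L\le p^2$, and $\mathcal L=0$ when $G\le\min(p,0)$. In the remaining case $|p|\le\tau\bar f$ and $G>-\bar f/2$. So (15) gives the bound on $\mathbb E\mathcal L$.

Next write $R=s^2r_x(z)$. Then $|r_x|\le C(1+z^2)$, and the $L^2$ distance between $r_x$ and $(z^2-1)\mathbf 1\{x<0\}$ is at most $Ce^{-cx^2}$. For functions $r$ obeying this pointwise bound and for $u\le u_0$, the Cauchy–Schwarz inequality shows that $\partial_u^3\ln\mathbb Ee^{-ur}$ is Lipschitz in $r\in L^2$. Taylor's formula at $u=ys^2$ gives

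$$\big|\Lambda-\ell(u)\mathbf 1\{x<0\}\big|\le Cu^3e^{-cx^2}.$$

Averaging over $x$ proves the bound on $\mathbb E\Lambda$. If $s=1$, the error term alone suffices. Finally $V^{(k)}=-2s^2\varphi(x)$, which completes (16).

*Negative output.* For $x,e\in\mathbb R^K$ put $j=j(x)$, $h=x_j^+$ and $\Gamma_l=x_l-x_j$. The tangent to $(t^+)^2$ at $t=h$ gives

$$-2h\max_{l\ne j}(e_j-e_l-\Gamma_l)^+\le V_-(x+e)-h^2-2he_j\le e_j^2. \tag{A5}$$

*The bound on $\mathcal L$.* Take $x=G$ and $e=-p$ in (A5). Then

$$\mathcal L\le|p|^2+2h\sum_{l\ne j}(p_l-p_j-\Gamma_l)^+,$$

and $\mathbb E|p|^2\le B_K\sum_k\tau_k^2$. Write $X_l=q_lG_l+Y_l$, where $Y_l$ is independent of $G$ and has variance at most $s_l^2$. When $h>0$,

$$-p_j\le\tau_jh,\qquad p_l=\tau_l|\bar f_l|\le\tau_l(h+\Gamma_l+|Y_l|+s_l).$$

Hence $p_l-p_j-\Gamma_l\le(\tau_j+\tau_l)(h+|Y_l|+s_l)-\Gamma_l/2$. Integrate over $\Gamma_l\ge0$, and then over $h$ by (A4), using $s_l\le C/K$. The pair $(j,l)$ contributes at most $C2^{-K}K^{-4}(\tau_j^2+\tau_l^2)$. Summing over pairs gives the claim.

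*The bound on $\Lambda$.* Take $x=X$ and $e=Z$ in (A5), and call the middle expression $S$. Put $Q_l=2h(Z_j-Z_l-\Gamma_l)^+$ and $\Sigma^2=\mathbb E_ZS^2$. The variable $R$ is $S$ minus its projection on the affine functions of $Z$. Therefore

$$R^-\le\max_{l\ne j}Q_l+\Sigma(1+|g|)$$

for some standard Gaussian $g$.

For $t\ge0$ let $\chi(t)=e^t-1-t-t^2/2$. Since $\mathbb E_ZR=0$, we have $\Lambda\le\ln(1+\mathbb E_Z\chi(yR^-))$. For all $t>0$,

$$\ln\big(1+\mathbb E\chi(t(1+|g|))\big)\le Ct^3,\qquad\int_0^\infty\ln\big(1+\mathbb E\chi(t(g-\Gamma)^+)\big)\,d\Gamma\le Ct^3. \tag{A6}$$

For $t\le1$ this follows from $\chi(tx)\le t^3\chi(x)$. For $t\ge1$ it follows from the Gaussian moment generating function, since the second integrand is at most $\ln(1+e^{t^2/2-t\Gamma})$.

Now use $\chi(t+t')\le\chi(2t)+\chi(2t')$, the subadditivity of $\ln(1+\cdot)$, and $\Sigma^3\le\mathbb E_Z|S|^3$. We obtain

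$$\Lambda\le Cy^3\,\mathbb E_Z(S^+)^3+\sum_{l\ne j}\Big[\ln\big(1+\mathbb E_Z\chi(2yQ_l)\big)+Cy^3\,\mathbb E_ZQ_l^3\Big].$$

We have $S^+\le Z_j^2$. Moreover $S=0$ unless all $X_i$ with $i\ne j$, or all $G_i$ with $i\ne j$, are positive. Thus

$$\mathbb E(S^+)^3\le C2^{-K}\sum_ks_k^6\le C2^{-K}K^{-3}\sum_ks_k^4 .$$

By (A6), the integral of the $l$-th bracket over $\Gamma_l\ge0$ is at most $Cy^3h^3(s_j^2+s_l^2)^2$. Suppose all $s_k\le1/2$. Then the $X_k$ have densities at most $C\varphi$, and $\Pr(X_k>h)\le H(h)$. By (A4), the pair $(j,l)$ contributes at most $Cy^32^{-K}K^{-4}(s_j^4+s_l^4)$, and summing gives the claim. If some $s_k>1/2$, then $K$ is bounded. In that case it suffices to bound each bracket by $Cy^3h^3$, using the first part of (A6).

*The bound on $V^{(k)}$.* Let $0<s_k\le1/2$, $m=\min_{i\ne k}G_i$ and $\zeta=(m-X_k)/s_k$. For $m>0$,

$$V_-(G)=(G_k^+)^2-\big((G_k-m)^+\big)^2-2m(G_k-m)^+ .$$

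Integration by parts gives

$$V^{(k)}=2s_k^2\big[\varphi(X_k/s_k)-\varphi(\zeta)\big]-2ms_k\,\zeta\varphi(\zeta).$$

Choose $\zeta_0\le1$, depending only on $C_0$, so that $\zeta_0s_k\le1/(2K)$. Consider the event that $m\in[1/K,2/K]$ and $\zeta\in[\zeta_0/2,\zeta_0]$. Its probability is at least $c2^{-K}s_k$. On this event $X_k/s_k\ge\zeta$, so the bracket is nonpositive and $|V^{(k)}|\ge cs_k/K$. This completes (17). ∎

## References

[1] E. Barkai, D. Hansel, and I. Kanter, Phys. Rev. Lett. **65**, 2312 (1990); E. Barkai, D. Hansel, and H. Sompolinsky, Phys. Rev. A **45**, 4146 (1992).

[2] M. Griniasty and T. Grossman, Phys. Rev. A **45**, 8924 (1992).

[3] D. Malzahn and A. Engel, *Correlations between hidden units in multilayer neural networks and replica symmetry breaking*, arXiv:cond-mat/9906201.

[4] F. Gerl and U. Krey, *Replica symmetry breaking and the Kuhn-Tucker cavity method in simple and multilayer perceptrons*, arXiv:cond-mat/9610165.

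[5] S. Franz, S. Hwang, and P. Urbani, *Jamming in multilayer supervised learning models*, arXiv:1809.09945.

[6] Y. Gordon, Israel J. Math. **50**, 265 (1985); Lecture Notes in Math. **1317**, 84 (1988).

[7] M. Stojnic, arXiv:2312.08244 (tree COMMITTEE machines); *Negative spherical perceptron*, arXiv:1306.3980 (exponential comparison).

[8] OpenAI, *The free energy of the spherical random perceptron*, preprint (2026); H.-B. Chen and J.-C. Mourrat, *On Hamilton–Jacobi equations and perceptron models*, arXiv:2611.20870, and references therein.

[9] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); A. Javanmard and A. Montanari, *State evolution for general approximate message passing algorithms, with applications to spatial coupling*, arXiv:1211.5164.

[10] A. El Alaoui and M. Sellke, *Algorithmic pure states for the negative spherical perceptron*, arXiv:2010.15811.

[11] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.

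[12] A. Engel, *Correlation of internal representations in feed-forward neural networks*, arXiv:cond-mat/9604070.

[13] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).

[14] B. S. Kashin, Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334 (1977).
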